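\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rfra}{\mathfrak{R}}
\newcommand{\tg}{\tilde g}
\newcommand{\hrho}{\hat\rho}

\title{Ordered SGD: A Short Analysis from One Selection Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordered SGD draws a mini-batch and takes a subgradient step on its $q$ largest losses. The main theorem of Kawaguchi and Lu (2020) says that this step is unbiased for an explicit rank-weighted loss. We prove the theorem from the definition of a subgradient, using one count and one inequality: samples selected at one parameter can only underestimate the top-$q$ loss at another. The proof uses no subdifferential calculus, convexity, monotonicity of the weights, or tie-breaking rule. On the optimization side, it leads to the original rates for convex and weakly convex losses. On the generalization side, the same inequality replaces the original case analysis of ranks by one line, and shows that the correction term in the bound is nonnegative. All constants are preserved.
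\end{abstract}

\section{Introduction}

Mini-batch stochastic gradient descent (SGD) gives equal weight to all the samples it draws. Ordered SGD, introduced by \citet{kl}, keeps only those with the largest current losses, so its steps are biased for the average loss. Their main theorem identifies a weighted sum of the sorted losses, $L_q$, for which the steps are unbiased. Their convergence rates follow from this theorem, and their generalization bound is stated in terms of $L_q$.

The difficulty in analyzing $L_q$ is that ranks move. When the parameter changes, losses cross, and the $j$-th largest loss may have no subgradient even if every loss is convex. When one training sample changes, many other samples may change rank. The original analysis follows individual ranks through both kinds of change. We instead hold the \emph{selected set} fixed while the losses change. The set remains a feasible choice within its mini-batch, and that fact is enough.

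This approach is related to the view of the algorithm as minimizing an expected mini-batch risk \citep{levy,mehta}, and the count we use is classical. Neither that view nor the results of Kawaguchi and Lu are ours. What we offer is a shorter complete derivation, whose debts are listed in Section~\ref{sec:related}.

The contributions are: i) a proof of the main theorem in a few lines, valid at ties and for arbitrary losses (Section~\ref{sec:opt}), ii) a direct derivation from it of both convergence rates (Section~\ref{sec:opt}), and iii) a proof of the generalization bound from the same inequality, including a sign assertion that the original proof leaves out (Section~\ref{sec:gen}).

\section{Empirical Risk Minimization}

We keep the notation of \citet{kl}. A dataset $\Dcal=((x_i,y_i))_{i=1}^n$, a model $f(\,\cdot\,;\theta)$ with $\theta\in\RR^{d_\theta}$, and a loss criterion $\ell\ge0$ determine the individual losses $L_i(\theta):=\ell(f(x_i;\theta),y_i)$. With a regularizer $R\ge 0$, each set $Q\subseteq\{1,\dots,n\}$ of $q$ indexes has the objective
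\[
L_Q(\theta):=\frac1q\sum_{i\in Q}L_i(\theta)+R(\theta).
\]
Fix $\rho\ge0$. As in the original paper, $g\in\partial F(\theta')$ means that
\begin{equation}\label{eq:sub}
F(\theta)-F(\theta')\ge\langle g,\theta-\theta'\rangle-\frac\rho2\|\theta-\theta'\|^2\qquad\text{for all }\theta.
\end{equation}
This is the usual subgradient when $F$ is $\rho$-weakly convex, i.e., when $F+\frac\rho2\|\cdot\|^2$ is convex. The convex case is $\rho=0$. Replacing the quadratic term by $o(\|\theta-\theta'\|)$ as $\theta\to\theta'$ defines a \emph{Fr\'echet subgradient}. At a point of differentiability, the only Fr\'echet subgradient is the gradient.

\section{Algorithm}

Throughout, $1\le q\le s\le n$ are integers.

\begin{definition}
Let $a\in\RR^n$ and $S\subseteq\{1,\dots,n\}$ with $|S|=s$. A \emph{top-$q$ subset of $S$ for $a$} is a maximizer of $\sum_{i\in Q}a_i$ over all $Q\subseteq S$ with $|Q|=q$.
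\end{definition}

Given $\theta^0$ and step sizes $\eta_t\ge0$, ordered SGD repeats the following for $t=0,1,\dots$
\begin{enumerate}
\item Draw an $s$-element set $S\subseteq\{1,\dots,n\}$ uniformly, independently of the past.
\item Select a top-$q$ subset $Q$ of $S$ for $(L_i(\theta^t))_{i=1}^n$.
\item Take $\tg^t\in\partial L_Q(\theta^t)$ and set $\theta^{t+1}=\theta^t-\eta_t\tg^t$.
\end{enumerate}
The choices in steps 2 and 3 may follow any measurable rule, randomized or not, under which $\tg^t$ exists and has a mean. We write $\EE_t$ for the expectation over iteration $t$, with the past (including $\theta^t$) held fixed.

\section{Optimization Theory}\label{sec:opt}

This section treats, in turn, (1) the objective of ordered SGD, (2) its weights for large $n$, and (3) the rate at which it is minimized. Let $L_{(1)}(\theta)\ge\dots\ge L_{(n)}(\theta)$ be the sorted loss values. Only the values are sorted, so ties need no convention. Binomial coefficients out of range are zero. We begin with the main theorem.

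\begin{theorem}[{\citealp[Theorem 1]{kl}}]\label{thm:main}
Define
\begin{equation}\label{eq:Lq}
L_q(\theta):=\frac1q\sum_{j=1}^n\gamma_jL_{(j)}(\theta)+R(\theta),
\qquad
\gamma_j:=\frac{\sum_{l=0}^{q-1}\binom{j-1}{l}\binom{n-j}{s-l-1}}{\binom ns}.
\end{equation}
Then every step of ordered SGD satisfies $\EE_t\tg^t\in\partial L_q(\theta^t)$.
\end{theorem}

The reason is that, with $Q$ selected at $\theta^t$, the function $\theta\mapsto\EE_tL_Q(\theta)$ lies below $L_q$ and touches it at $\theta^t$. Averaging \eqref{eq:sub} then gives the result. The proofs are collected in Appendix~\ref{app:proofs}, and Appendix~\ref{app:main} is the entire proof of Theorem~\ref{thm:main}. It assumes nothing about the real-valued functions $L_i$ and $R$ beyond the existence of $\tg^t$. It also holds with Fr\'echet subgradients throughout, and so covers differentiable losses that are not weakly convex.

The next statement describes the weights in the limit. It is not used elsewhere.

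\begin{proposition}[{\citealp[Proposition 1]{kl}}]\label{prop:limit}
Fix $s$ and $q$. If $n\to\infty$ and $j/n\to z\in[0,1]$, then
\[
n\gamma_j\to\gamma(z):=s\sum_{l=0}^{q-1}\binom{s-1}{l}z^l(1-z)^{s-l-1}.
\]
For $q<s$, the function $1-\gamma(z)/s$ is the distribution function of $\mathrm{Beta}(q,s-q)$.
\end{proposition}

With Theorem~\ref{thm:main} available, the usual arguments for stochastic subgradient methods give the rates.

\begin{theorem}[{\citealp[Theorem 2]{kl}}]\label{thm:rate}
Let each $L_i$ be $G_1$-Lipschitz, let $R$ be $G_2$-Lipschitz and convex, and let $\theta^*$ minimize $L_q$. Put $G^2:=2(G_1^2+G_2^2)$ and assume $\sum_{t=0}^T\eta_t>0$.
\begin{enumerate}
\item[(1)] (Convex losses.) If each $L_i$ is convex and $\rho=0$, then\footnote{The original prints the range of the minimum as $0\le t\le n$, which we read as $0\le t\le T$.}
\[
\min_{0\le t\le T}\EE[L_q(\theta^t)-L_q(\theta^*)]
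\le\frac{\|\theta^0-\theta^*\|^2+G^2\sum_{t=0}^T\eta_t^2}{2\sum_{t=0}^T\eta_t}.
\]
\item[(2)] (Weakly convex losses.) Let each $L_i$ be $\rho$-weakly convex. For $\hrho>\rho$, let $\psi(\theta):=\min_\beta\{L_q(\beta)+\frac{\hrho}{2}\|\beta-\theta\|^2\}$ be the Moreau envelope. If $\tau\in\{0,\dots,T\}$ is drawn independently with $\PP(\tau=t)$ proportional to $\eta_t$, then
\[
\EE\|\nabla\psi(\theta^\tau)\|^2
\le\frac{\hrho}{\hrho-\rho}\cdot
\frac{\psi(\theta^0)-L_q(\theta^*)+\frac{\hrho}{2}G^2\sum_{t=0}^T\eta_t^2}{\sum_{t=0}^T\eta_t}.
\]
\end{enumerate}
\end{theorem}

\section{Generalization Bound}\label{sec:gen}

We now let the dataset vary and show it in the notation. The samples are i.i.d., and the regularizer is left out:
\[
L(\theta;\Dcal):=\frac1n\sum_{i=1}^nL_i(\theta;\Dcal),\qquad
L_q(\theta;\Dcal):=\frac1q\sum_{j=1}^n\gamma_jL_{(j)}(\theta;\Dcal).
\]
Adding $R\ge0$ to $L_q$ would only weaken the bound below. Let $\bar L(\theta):=\EE_{(x,y)}[\ell(f(x;\theta),y)]$ be the expected loss. Fix a nonempty $\Theta\subseteq\RR^{d_\theta}$ and $M<\infty$ such that $|\ell(f(x;\theta),y)-\ell(f(x';\theta),y')|\le M$ for all $\theta\in\Theta$ and all $(x,y),(x',y')$. With independent uniform signs $\xi_i$, put
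\[
\Rfra_n(\Theta):=\EE\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\xi_iL_i(\theta;\Dcal),\qquad
\Qcal_n(\Theta;s,q):=\EE\inf_{\theta\in\Theta}\big[L_q(\theta;\Dcal)-L(\theta;\Dcal)\big].
\]
The second quantity is the correction term of \citet{kl}, with its sum indexed by rank instead of by sample. As usual, the suprema and infima over $\Theta$ are taken to be measurable.

\begin{theorem}[{\citealp[Theorem 3]{kl}}]\label{thm:gen}
We have $\Qcal_n(\Theta;s,q)\ge0$. For each $\delta\in(0,1)$, with probability at least $1-\delta$, all $\theta\in\Theta$ satisfy
\[
\bar L(\theta)\le L_q(\theta;\Dcal)+2\Rfra_n(\Theta)+\frac{Ms}{q}\sqrt{\frac{\ln(1/\delta)}{2n}}-\Qcal_n(\Theta;s,q).
\]
\end{theorem}

The proof explains the factor $s/q$. A given sample enters the mini-batch with probability $s/n$, and it then carries weight at most $1/q$.

\section{Comparison of Proofs}\label{sec:compare}

All three theorems rest on one inequality, Proposition~\ref{prop:select} in Appendix~\ref{app:main}. It bounds the expected loss of \emph{any} rule for selecting $q$ samples from the mini-batch. Table~\ref{tbl:uses} shows the rules to which we apply it.

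\begin{table}[ht]
\centering\small
\caption{Uses of the selection inequality.}\label{tbl:uses}
\begin{tabular}{lll}
\toprule
Step & Original argument & Choice of $Q$ here\\
\midrule
$\EE_t\tg^t\in\partial L_q(\theta^t)$ & split by sample, reorder, apply the sum rule & top-$q$ at $\theta^t$\\
Replacing one sample & bound $\gamma_j$, track ranks in two cases, telescope & top-$q$ for $\Dcal$\\
$\Qcal_n\ge0$ & stated without proof & uniform in $S$\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf The route through ranks.} The original proof of Theorem~\ref{thm:main} splits $\tg^t$ into per-sample subgradients, computes their selection probabilities by conditioning, and recombines them by additivity. At ties, additivity alone does not justify the last step (Appendix~\ref{app:discuss}). For convex losses, one can complete it by proving $\gamma_1\ge\dots\ge\gamma_n$ and invoking the subdifferential formula for spectral risks \citep{mehta}. Our proof never splits $\tg^t$, and needs neither of these additions.

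\medskip\noindent{\bf The route through a surrogate.} The shortest alternative we know starts from the expected mini-batch risk of \citet{levy} and \citet{mehta}. To reach Theorem~\ref{thm:main}, one applies a subgradient rule to the convex mini-batch risk, exchanges subgradient and expectation, identifies the surrogate with \eqref{eq:Lq} by a count, and adds a quadratic to cover weakly convex losses. Our proof is a reduction of this route. It keeps the count and replaces the other steps by the single line \eqref{eq:line}, which has no convexity hypothesis.

\section{Related work and extension}\label{sec:related}

The ideas used above have the following sources.

\medskip\noindent{\bf Mini-batch risk surrogates.} The closest work is by \citet{levy}. They observe that ordered SGD is essentially their mini-batch method for conditional value at risk (CVaR), which is unbiased for the expected mini-batch risk under i.i.d.\ sampling. \citet{mehta} use the corresponding surrogate for spectral risks, with sampling without replacement. Both analyze convex losses. The mini-batch risk here is the average top-$k$ loss of \citet{fan}. That a function inherits the subgradients of a touching minorant is the elementary half of Danskin's theorem.

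\medskip\noindent{\bf Order statistics of subsamples.} The count behind $\gamma_j$ is the classical law of an order statistic sampled without replacement \citep[Section 3.7]{arnold}, and \citet{kl} carry it out in conditional form. Averages of order statistics over subsamples appear in \citet{kaigh}, and \citet{parmas} use them for gradient estimation. \citet{jin} carry Theorem~\ref{thm:main} over to data pruning and give a separate proof that $\sum_j\gamma_j=q$. This identity is the case $a=(1,\dots,1)$ of Proposition~\ref{prop:select}.

\medskip\noindent{\bf Bounded differences.} \citet[Theorems 4 and 5]{maurer} bound the effect of one sample on U-statistics and L-statistics, and our estimate \eqref{eq:diff} is of that type. \citet{mansouri} obtains the analogous bound for empirical CVaR from its representation as a maximum. The remainder of the proof of Theorem~\ref{thm:gen} is the standard Rademacher argument \citep{bartlett}, as in the original paper.

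\medskip\noindent{\bf Stochastic subgradient methods.} The passage from Theorem~\ref{thm:main} to Theorem~\ref{thm:rate} is classical in the convex case \citep[e.g.,][]{boyd} and due to \citet{davis} in the weakly convex case. We write it out for completeness and claim no simplification of it.

\medskip\noindent{\bf Other sampling schemes.} Uniform sampling enters the proof of Theorem~\ref{thm:main} only through the count. For any fixed law of $S$, the line \eqref{eq:line} shows that the step is unbiased for $\EE\max_{Q\subseteq S,|Q|=q}L_Q$.

\section{Conclusion}

A set selected for one vector of losses is still feasible for every other vector. Applied to a change of parameter, this observation proves that ordered SGD is unbiased for $L_q$. Applied to a change of data, it gives the stability estimate behind the generalization bound. Neither application has to follow the ranks as they move.

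\clearpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proofs}\label{app:proofs}

The proof of Theorem~\ref{thm:main} cites nothing. The standard facts needed for the other results are stated where they are used.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We start with the selection inequality.

\begin{proposition}\label{prop:select}
Let $S$ be a uniform $s$-element subset of $\{1,\dots,n\}$, and let $Q$ be a $q$-element subset of $S$ chosen by any rule, possibly randomized. For every fixed $a\in\RR^n$, with sorted entries $a_{(1)}\ge\dots\ge a_{(n)}$,
\[
\EE\sum_{i\in Q}a_i\le\sum_{j=1}^n\gamma_ja_{(j)}.
\]
Equality holds if $Q$ is always a top-$q$ subset of $S$ for $a$.
\end{proposition}

\begin{proof}
Relabel so that $a_1\ge\dots\ge a_n$. The largest possible value of $\sum_{i\in Q}a_i$ is then the sum over the first $q$ elements of $S$. The index $j$ is the $(l+1)$-st element of exactly $\binom{j-1}{l}\binom{n-j}{s-l-1}$ of the $\binom ns$ sets $S$, so it is among the first $q$ with probability $\gamma_j$.
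\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Q$ be the set selected at $\theta^t$. Proposition~\ref{prop:select} with $a_i=L_i(\theta)$ gives $L_q(\theta)\ge\EE_tL_Q(\theta)$ for every $\theta$, with equality at $\theta^t$. Since $\tg^t\in\partial L_Q(\theta^t)$,
\begin{equation}\label{eq:line}
L_q(\theta)-L_q(\theta^t)\ \ge\ \EE_t\big[L_Q(\theta)-L_Q(\theta^t)\big]\ \ge\ \langle\EE_t\tg^t,\theta-\theta^t\rangle-\frac\rho2\|\theta-\theta^t\|^2 .
\end{equation}
This is the definition of $\EE_t\tg^t\in\partial L_q(\theta^t)$.
\end{proof}

For the extension to Fr\'echet subgradients, replace $\tg^t$ by $\EE_t[\tg^t\mid Q]$, which has the same mean and lies in the convex set $\partial L_Q(\theta^t)$. As $Q$ takes finitely many values, \eqref{eq:line} then holds with $o(\|\theta-\theta^t\|)$ in place of the quadratic term.

\subsection{Proof of Proposition \ref{prop:limit}}

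\begin{proof}
Writing each binomial coefficient as a product of a fixed number of factors gives
\[
\frac{\binom{j-1}{l}}{n^l}\to\frac{z^l}{l!},\qquad
\frac{\binom{n-j}{s-l-1}}{n^{s-l-1}}\to\frac{(1-z)^{s-l-1}}{(s-l-1)!},\qquad
\frac{\binom ns}{n^s}\to\frac1{s!}.
\]
Hence $n\gamma_j\to\gamma(z)$. Next, $1-\gamma(z)/s$ is the probability that at least $q$ of $s-1$ independent uniform points of $[0,1]$ lie in $[0,z]$. It is therefore the distribution function of the $q$-th smallest point, whose law is $\mathrm{Beta}(q,s-q)$ \citep{arnold}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
Each $L_Q$ is Lipschitz with constant $G_1+G_2\le G$. Testing \eqref{eq:sub} at $\theta^t+\varepsilon\tg^t$ and letting $\varepsilon\downarrow0$ gives $\|\tg^t\|\le G$. For any $u$ determined by the past, expand $\|\theta^t-\eta_t\tg^t-u\|^2$ and apply \eqref{eq:line} with $\theta=u$:
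\begin{equation}\label{eq:step}
\EE_t\|\theta^{t+1}-u\|^2\le(1+\rho\eta_t)\|\theta^t-u\|^2-2\eta_t\big(L_q(\theta^t)-L_q(u)\big)+\eta_t^2G^2.
\end{equation}

(1) Take $\rho=0$ and $u=\theta^*$. Taking expectations and summing over $t$ yields
\[
2\sum_{t=0}^T\eta_t\,\EE[L_q(\theta^t)-L_q(\theta^*)]\le\|\theta^0-\theta^*\|^2+G^2\sum_{t=0}^T\eta_t^2,
\]
and a minimum is at most a weighted average.

(2) The equality case of Proposition~\ref{prop:select} says that $L_q=\EE\max_{Q\subseteq S,|Q|=q}L_Q$. Thus $L_q+\frac\rho2\|\cdot\|^2$ is an average of maxima of convex functions, and $L_q$ is $\rho$-weakly convex. The function $L_q+\frac{\hrho}{2}\|\cdot-\theta^t\|^2$ is therefore $(\hrho-\rho)$-strongly convex. Let $u$ be its minimizer. The standard gradient formula for the Moreau envelope of a $\rho$-weakly convex function, valid for $\hrho>\rho$, is $\nabla\psi(\theta^t)=\hrho(\theta^t-u)$ \citep[Equation (1.3)]{davis}. Strong convexity gives
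\[
L_q(\theta^t)-L_q(u)\ge\Big(\hrho-\frac\rho2\Big)\|\theta^t-u\|^2 .
\]
Substituting this into \eqref{eq:step}, we find
\begin{align*}
\EE_t\psi(\theta^{t+1})
&\le L_q(u)+\frac{\hrho}{2}\,\EE_t\|\theta^{t+1}-u\|^2\\
&\le L_q(u)+\frac{\hrho}{2}\Big[\big(1-2\eta_t(\hrho-\rho)\big)\|\theta^t-u\|^2+\eta_t^2G^2\Big]\\
&=\psi(\theta^t)-\eta_t\frac{\hrho-\rho}{\hrho}\|\nabla\psi(\theta^t)\|^2+\frac{\hrho}{2}\eta_t^2G^2 .
\end{align*}
Take expectations, sum over $t=0,\dots,T$, and use $\psi(\theta^{T+1})\ge L_q(\theta^*)$. Dividing by $\frac{\hrho-\rho}{\hrho}\sum_{t=0}^T\eta_t$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

We use the inequality of \citet{mcdiarmid} in the following form. If a function $\Phi$ of $n$ independent variables changes by at most $c$ when any one variable is replaced, then $\Phi\le\EE\Phi+c\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

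\begin{proof}
Fix $\theta\in\Theta$ and $\Dcal$. If $Q$ is uniform among the $q$-element subsets of $S$, each index belongs to $Q$ with probability $q/n$. Proposition~\ref{prop:select} then gives $L(\theta;\Dcal)\le L_q(\theta;\Dcal)$, so $\Qcal_n(\Theta;s,q)\ge0$.

Next, let $\Dcal'$ differ from $\Dcal$ only in sample $k$, and let $Q$ be a top-$q$ subset of $S$ for $(L_i(\theta;\Dcal))_i$. Proposition~\ref{prop:select} is an equality for $\Dcal$ and an inequality for $\Dcal'$, so
\begin{equation}\label{eq:diff}
L_q(\theta;\Dcal)-L_q(\theta;\Dcal')\le\frac1q\,\EE\sum_{i\in Q}\big(L_i(\theta;\Dcal)-L_i(\theta;\Dcal')\big)\le\frac Mq\,\PP(k\in S)=\frac{Ms}{qn}.
\end{equation}
Put $\Phi(\Dcal):=\sup_{\theta\in\Theta}[\bar L(\theta)-L_q(\theta;\Dcal)]$. Both terms in the bracket are averages of losses, so $|\Phi|\le M$. Since \eqref{eq:diff} holds for all $\theta\in\Theta$, and also with $\Dcal$ and $\Dcal'$ exchanged, McDiarmid's inequality applies to $\Phi$ with $c=Ms/(qn)$.

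It remains to bound the mean. Let $\Dcal''$ be an independent copy of $\Dcal$. Then
\begin{align*}
\EE\Phi+\Qcal_n(\Theta;s,q)
&\le\EE\sup_{\theta\in\Theta}\big[\bar L(\theta)-L(\theta;\Dcal)\big]\\
&\le\EE\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\xi_i\big(L_i(\theta;\Dcal'')-L_i(\theta;\Dcal)\big)
\le2\Rfra_n(\Theta).
\end{align*}
The first step is $\sup A+\inf B\le\sup(A+B)$. The second uses Jensen's inequality and the fact that swapping the $i$-th samples of $\Dcal$ and $\Dcal''$ preserves their joint law. The third splits the supremum in two. Inserting this bound into McDiarmid's inequality proves the theorem.
\end{proof}

\section{Additional discussion}\label{app:discuss}

A small example shows why Theorem~\ref{thm:main} does not follow from additivity alone. Take $(n,s,q)=(3,2,1)$, so that $(\gamma_1,\gamma_2,\gamma_3)=(\frac23,\frac13,0)$. Let $R=0$, and consider the convex Lipschitz losses
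\[
L_1(\theta)=\max\{1+\theta,0\},\qquad L_2(\theta)=\max\{1-\theta,0\},\qquad L_3(\theta)=0 .
\]
For $|\theta|\le1$ we have $L_{(1)}=1+|\theta|$ and $L_{(2)}=1-|\theta|$. The latter has no subgradient at $0$ for any $\rho$, so the sum rule cannot be applied term by term to $\sum_j\gamma_jL_{(j)}$. Exchanging the first two weights would give the objective $1-|\theta|/3$, which has no subgradient at $0$ either. A proof must therefore use more about the weights than their nonnegativity, and Proposition~\ref{prop:select} supplies what is needed.

With the actual weights, $L_q=1+|\theta|/3$ near $0$. At $\theta^t=0$, the mini-batches $\{1,3\}$ and $\{2,3\}$ give $\tg^t=1$ and $\tg^t=-1$, while $\{1,2\}$ gives either sign. As the randomized tie-breaking rule varies, $\EE_t\tg^t$ ranges over exactly $[-\frac13,\frac13]=\partial L_q(0)$, in agreement with Theorem~\ref{thm:main}.

\end{document}
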